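\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Block Column Selection under the Exact Recovery Condition:\\ A Polynomial Lower Bound and Its Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

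\begin{document}
\maketitle

\begin{abstract}
The Lawson-Hanson algorithm with Deviation Maximization (LHDM) saves outer iterations by selecting columns in blocks. We study how far this idea can go on consistent systems with unit columns, whose solution has at most $s$ nonzeros and a support with condition number at most $\kappa$ and exact recovery constant at most $\rho<1$. For every fixed $\kappa>1$ and $\rho>0$, a deterministic block method that inspects only correct columns needs $\Omega(s^{\beta_-})$ rounds to halve the residual in the worst case, whatever its block size, where
\[
\beta_-=\frac{\alpha}{3\alpha+2},\qquad \Big(\frac{\kappa-1}{\kappa+1}\Big)^{\alpha}+\rho^{\alpha}=1 .
\]
The bound also holds for all methods that use the threshold test of LHDM with threshold at least $\rho$ and, on matrices with exponentially many columns, for all randomized block methods of a given block size. We prove upper bounds whose exponent is asymptotic to $\beta_-$ at every boundary point of the parameter range except the corner $(\kappa,\rho)=(1,1)$.
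\end{abstract}

\medskip
AMS: 65F20, 65K05, 68Q17

\section{Introduction}

Active set methods for NonNegative Least Squares (NNLS) and greedy methods for sparse recovery build a solution from a growing set of columns. The Lawson-Hanson algorithm (LH) \cite{LH} and Orthogonal Matching Pursuit (OMP) select one column for each pass over the matrix, so a solution with $s$ nonzeros costs at least $s$ passes. Dessole, Dell'Orto and Marcuzzi \cite{DDM} proposed the Lawson-Hanson algorithm with Deviation Maximization (LHDM), which selects a block of columns among those whose dual variable is at least $\tau_1$ times the largest one. They proved finite termination and tested the method mainly on instances satisfying Tropp's Exact Recovery Condition (ERC) \cite{Tropp}. They report an average speedup of about three over LH, which grows with $s$ and persists when the conditioning gets worse. This raises the question of how many passes a better block method could save on such instances.

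Under the ERC, OMP needs $s$ iterations \cite{Tropp}. Block variants with guarantees of the same kind are studied in \cite{BD,YHC}. Much faster rates are known under hypotheses on \emph{all} small sets of columns. With a small restricted isometry constant, CoSaMP halves the error in each iteration \cite{NT}. With bounded restricted eigenvalues, adaptive sampling gives a constant factor approximation in logarithmically many rounds \cite{QS}. As for lower bounds, Disser and Mosis \cite{DM} have shown that LH can take exponentially many iterations. Such a bound depends on columns being deleted and inserted again, and does not restrict a method that keeps them. The tridiagonal example of first order optimization \cite{Nes04} does restrict such a method, but the number of passes that it forces for one halving is bounded in terms of the condition number. We know of no earlier bound that grows polynomially in $s$ for a well conditioned support under the ERC and blocks of unlimited size.

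In this work we prove such a bound. It holds for every condition number $\kappa>1$ of the support and every ERC constant $0<\rho<1$, whereas $O(\log s)$ passes are enough when $\kappa=1$. It applies, with polynomially many columns, to threshold methods, to deterministic methods that never inspect a wrong column, and to methods that take the $k$ largest correlations. With exponentially many columns it applies to every randomized block method of a given block size. The example is a tree of groups of columns, whose sizes force a depth-first visit. We then give a recursive block method showing that the dependence of the exponent on $\kappa$ and $\rho$ is real. For instance, for fixed $\kappa$ and $\rho\to0$, our lower and upper exponents are both asymptotic to $\ln\ln(1/\rho)/(2\ln(1/\rho))$. For fixed $\kappa$ and $\rho$ a gap between the two remains.

Section \ref{sec:model} defines block methods, discusses LHDM and states the main theorem. Section \ref{sec:lower} contains the example and the lower bounds. Section \ref{sec:upper} proves the upper bounds, and Section \ref{sec:compare} compares the exponents. Section \ref{sec:concl} lists what is left open.

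\section{Block methods under the exact recovery condition}\label{sec:model}

We work in exact arithmetic, and $\|\cdot\|$ is the Euclidean norm. For $A=(\ba_1\ \dots\ \ba_n)$ and an index set $P$, let $A_P$ be the corresponding submatrix.

\begin{definition}
The class $\mathcal C(s,\kappa,\rho)$ consists of the pairs $(A,\bb)$ such that $A$ has unit columns, $\bb=A\bar\bx\ne0$ for a vector $\bar\bx$ with support $S$, $|S|\le s$, the matrix $A_S$ has full column rank, and
\[
\frac{\sigma_{\max}(A_S)}{\sigma_{\min}(A_S)}\le\kappa,\qquad \max_{i\notin S}\|A_S^\dagger\ba_i\|_1\le\rho .
\]
\end{definition}

We always assume $\rho<1$, which is the ERC. If $\bv\in\range A_S$, then $\ba_i^T\bv=(A_S^\dagger\ba_i)^TA_S^T\bv$. Moreover $\sigma_{\min}(A_S)\ge1/\kappa$, because the columns have unit norm. Hence
\begin{equation}\label{eq:erc}
|\ba_i^T\bv|\le\rho\|A^T\bv\|_\infty\quad(i\notin S),\qquad \|\bv\|\le\kappa\sqrt s\,\|A^T\bv\|_\infty .
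\end{equation}

\subsection{Rounds and selection rules}

\begin{definition}
A \textbf{block method} is given $s,\kappa,\rho$, $\|\bb\|$ and $A^T\bb$. In each \textbf{round} it chooses a set of indices to \textbf{inspect}, and receives $A^T\ba_i$ for each of them. All other computation is free. If $P$ is the set of all indices inspected so far, the \textbf{residual} of the method is $\dist(\bb,\range A_P)$.
\end{definition}

Let $V$ be the span of $\bb$ and of the columns inspected in earlier rounds. The method can compute $A^T\bv$ for every $\bv\in V$. We consider three kinds of selection rule. In the first two, $\bv$ may depend on $i$.
\begin{itemize}
\item A \textbf{$\tau$-threshold method} inspects $i$ only if $\ba_i^T\bv\ge\tau\max_j\ba_j^T\bv>0$ for some $\bv\in V$.
\item A \textbf{$k$-greedy method} inspects at most $k$ indices per round. It inspects $i$ only if, for some $\bv\in V$, we have $\ba_i^T\bv>0$ and fewer than $k$ uninspected indices $j$ satisfy $\ba_j^T\bv>\ba_i^T\bv$.
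\item A \textbf{safe method} is a deterministic method that inspects only indices in $S$, on every instance of $\mathcal C(s,\kappa,\rho)$.
\end{itemize}
Since $V=-V$, tests on absolute values are included. Stagewise weak pursuits \cite{BD} are threshold methods. Generalized OMP \cite{WKS}, CoSaMP \cite{NT} and subspace pursuit \cite{DaiM} are $k$-greedy for suitable $k$, provided that they skip zero correlations. Safety is the property that the ERC guarantees for OMP.

\subsection{The Lawson-Hanson algorithm with Deviation Maximization}

An outer iteration of LHDM forms the dual vector $\bw=A^T(\bb-A\bx)$ and takes an index that maximizes it. Further candidates must satisfy $w_i\ge\tau_1\max\bw$, and are filtered by partial column norms and by cosines \cite[Algorithms 2 and 3]{DDM}. The dual vector and the partial norms are determined by $A^T\bb$ and $A^TA_P$. Inspecting the candidates also determines the cosines and the least squares subproblems. Thus LHDM is a $\tau_1$-threshold method with one round per outer iteration. Applied to $(A\ \ {-A})$ it is safe when $\tau_1>\rho$, by \eqref{eq:erc}.

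A bidiagonal example shows that LHDM itself may save nothing.

\begin{proposition}\label{prop:lhdm}
For $0<\tau_1\le1$ and $s\ge1$ there is an instance in $\mathcal C(s,6/\tau_1,0)$ on which LHDM, for any value of its other parameters, needs at least $3s/4$ outer iterations to halve the residual.
\end{proposition}
\begin{proof}
Let $\zeta=1-\tau_1/2$, $\bb=(1,\dots,1)^T\in\mathbb R^s$, $\ba_1=\be_1$, and $\ba_i=(\be_i-\zeta\be_{i-1})/\sqrt{1+\zeta^2}$ for $2\le i\le s$. The condition number is at most $\sqrt2(1+\zeta)/(1-\zeta)<6/\tau_1$. For the passive set $\{1,\dots,t\}$, back substitution gives a positive least squares solution, with residual $\be_{t+1}+\dots+\be_s$. Hence $w_i\le(\tau_1/2)w_{t+1}$ for $i>t+1$. Only the index $t+1$ enters, and no index leaves.
\end{proof}

\subsection{The number of rounds}

Let $N(s,\kappa,\rho)$ be the least $T$ such that some safe method has residual at most $\|\bb\|/2$ after $T$ rounds, on every instance of $\mathcal C(s,\kappa,\rho)$.

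If $\kappa=1$, let $\br$ be the least squares residual and inspect all $i$ with $|\ba_i^T\br|>\rho\|A^T\br\|_\infty$. This multiplies $\|A^T\br\|_\infty$ by at most $\rho$, so $N(s,1,\rho)=O(\log s)$ by \eqref{eq:erc}.

For $x,y\in(0,1)$, let $\alpha(x,y)$ be the positive root of $x^\alpha+y^\alpha=1$. It is continuous and increasing in each variable. For $\kappa>1$ and $0<\rho<1$ put
\[
\theta=\frac{\kappa-1}{\kappa+1},\qquad \hat\theta=\frac{\kappa^2-1}{\kappa^2+1}=\frac{2\theta}{1+\theta^2},\qquad W=\frac{1+\kappa(1-\rho)}{\rho},
\]
\[
\alpha=\alpha(\theta,\rho),\qquad \alpha_1=\alpha(\hat\theta,\rho),\qquad \alpha_2=\alpha\Big(\sqrt{\tfrac{\kappa}{\kappa+1}},\ \tfrac2W\Big),
\]
and
\[
\beta_-=\frac{\alpha}{3\alpha+2},\qquad \beta_+=\min\Big\{\frac13,\ \frac{\alpha_1}{\alpha_1+2},\ \frac{\alpha_2}{\alpha_2+2}\Big\}.
\]
The number $\alpha_2$ is defined and used only when $W\ge3$. We can now state the main result.

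\begin{theorem}\label{thm:main}
Let $\kappa>1$, $0<\rho<1$ and $\beta>\beta_+$. There are positive constants $c$ and $C$, independent of $s$, such that
\[
c\,s^{\beta_-}\le N(s,\kappa,\rho)\le C\,s^{\beta}\qquad\text{for all } s\ge1 .
\]
Moreover, $\beta_+/\beta_-\to1$ whenever $(\theta,\rho)$ tends to a boundary point of the unit square other than $(0,1)$.
\end{theorem}

The three assertions are proved in the next three sections.

\section{The lower bound}\label{sec:lower}

\subsection{A well conditioned tree of columns}

The next theorem provides a support divided into layers. As seen from $\bb$ and the first $t$ layers, each column beyond layer $t+1$ looks exactly like a wrong column that the ERC allows.

\begin{theorem}\label{thm:tree}
Let $\kappa>1$ and $0<\rho<1$. There is $C_0=C_0(\kappa,\rho)$ such that for every integer $T\ge1$ there are a matrix $A_S$ with $s\le C_0T^{1/\beta_-}$ unit columns and condition number at most $\kappa$, a vector $\bb=A_S\bar\bx$ with $\bar\bx>0$, and sets $\emptyset=S_0\subset S_1\subset\dots\subset S_T\subseteq S$ with the following properties. Here $V_t$ is the span of $\bb$ and of the columns of $A_{S_t}$.
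\begin{enumerate}
\item[(a)] $\dist(\bb,\range A_{S_T})\ge\|\bb\|/\sqrt2$.
\item[(b)] For $0\le t<T$ and $i\in S\setminus S_{t+1}$, there is $\bc^{i,t}\ge0$, supported in $S_{t+1}$, with
\[
\|\bc^{i,t}\|_1<\rho,\qquad \ba_i-A_S\bc^{i,t}\perp V_t .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p=\theta^\alpha$ and $q=\rho^\alpha$, so that $p+q=1$. For a binary word $u$ with $|u|_1$ ones and $|u|_0$ zeros, set
\[
\pi_u=p^{|u|_1}q^{|u|_0},\qquad g_u=\theta^{|u|_1}\sqrt{\pi_u}.
\]
Put $\varepsilon=q/(2T)$ and $\mathcal W=\{u:\pi_u\ge\varepsilon\}$. This set is finite, contains the empty word, and is closed under taking prefixes.

\emph{Step 1: the tree.} The \emph{parent} of a word $u=u'10^j$, $j\ge0$, is $u'$. The words $0^j$ have the formal parent $u'=\bot$. Order $\mathcal W$ so that, for every $u$, the words with prefix $u0$ come before $u$ and the words with prefix $u1$ come after $u$. Parents then precede their children. The words strictly between $u'$ and $u$ are exactly those with prefix $u0$. This also holds for $u'=\bot$ if we place $\bot$ first.

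In $\mathbb R^{\mathcal W}$ define
\[
\bb=\sum_u g_u\be_u,\qquad \bk_u=\frac{1}{\sqrt{1+\theta^2}}\Big(\be_u-\frac{g_u}{g_{u'}}\be_{u'}\Big),
\]
where the last term is omitted if $u'=\bot$. The matrix with rows $\bk_u^T$ is $(I-E)/\sqrt{1+\theta^2}$. Here $E$ is nonnegative and nilpotent, with at most one nonzero in each row. Its columns are therefore orthogonal, and their squared norms are at most $\sum_{j\ge0}\theta^2pq^j=\theta^2$. Thus $\|E\|\le\theta$, and the Gram matrix of the $\bk_u$ has its spectrum in $[1-\hat\theta,1+\hat\theta]$. Since $(I-E^T)^{-1}\bb>0$, the vector $\bb$ is a combination of the $\bk_u$ with positive coefficients.

\emph{Step 2: the columns.} We replace $\bk_u$ by a group of $n_u$ columns, where
\[
\nu_u=\frac2p\Big(\frac{\pi_u}{\varepsilon}\Big)^{3+2/\alpha}\ge\frac2p,\qquad n_u=\lceil\nu_u\rceil .
\]
For each $u$ add $n_u$ new coordinates. Let $\mathbf f_{u,1},\dots,\mathbf f_{u,n_u}$ be the corresponding coordinate vectors minus their mean, and put
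\[
\ba_{u,i}=\frac{\bk_u}{\sqrt{n_u}}+\chi_u\mathbf f_{u,i},\qquad \chi_u^2=1+\frac{1-\|\bk_u\|^2}{n_u-1}.
\]
These are the columns of $A_S$. They have unit norm, because $\|\mathbf f_{u,i}\|^2=1-1/n_u$.

On coefficient vectors that are constant in each group, $A_S^TA_S$ acts as the Gram matrix of the $\bk_u$. On vectors supported in group $u$ with zero sum, it acts as multiplication by $\chi_u^2\in[1-\hat\theta,1+\hat\theta]$. So the condition number of $A_S$ is at most $\sqrt{(1+\hat\theta)/(1-\hat\theta)}=\kappa$.

The mean of the columns in group $u$ is $\bar\ba_u=\bk_u/\sqrt{n_u}$, so $\bb=A_S\bar\bx$ with $\bar\bx>0$. Since $3+2/\alpha=1/\beta_-$ and $\sum_u\pi_u^3\le1/(1-p^3-q^3)=1/(3pq)$, we have
\[
s\le2\sum_u\nu_u\le\frac{4}{3p^2q}\Big(\frac{2T}{q}\Big)^{1/\beta_-}.
\]
Let $S_t$ be the union of the groups of the first $t$ words.

\emph{Step 3: proof of (a).} The words $u$ with $\pi_u\ge1/T$ are the internal nodes of a full binary tree. The values of $\pi$ at its leaves are less than $1/T$ and sum to one. Hence there are more than $T$ leaves and at least $T$ internal nodes.

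Let $j$ be the least integer with $q^j\le1/2$, so that $q^j>q/2$. For each internal node $u$ we have $0^ju\in\mathcal W$. The words with prefix $0^j$ form an initial segment of $\mathcal W$, which therefore contains the first $T$ words. The columns of $A_{S_T}$ vanish on the coordinates of $\mathbb R^{\mathcal W}$ outside this segment. Finally $g_{0^ju}^2=q^jg_u^2$, and $0^ju\in\mathcal W$ implies $u\in\mathcal W$. So the segment carries at most half of $\|\bb\|^2$.

\emph{Step 4: lengths of paths.} Put $\ell_u=\sqrt{\nu_u}/g_u$ and $L_u=\sqrt{n_u}/g_u$. Since $\pi_u^{1/\alpha}=\theta^{|u|_1}\rho^{|u|_0}$, the number $\ell_u$ is proportional to $\pi_u\rho^{|u|_0}$. Hence
\begin{equation}\label{eq:len}
\ell_{u1}=p\,\ell_u,\qquad \ell_{u0}=\rho q\,\ell_u,\qquad \ell_u\le L_u\le\ell_u+\frac{\ell_u}{2\nu_u}.
\end{equation}
Let $u_1,\dots,u_r$ be a path in which each word is the parent of the next. Then $\ell_{u_{l+1}}\le p\,\ell_{u_l}$, so $q\sum_l\ell_{u_l}\le\ell_{u_1}-p\,\ell_{u_r}$. The quantity $\ell_u/\nu_u=1/(g_u^2\ell_u)$ grows at least by the factor $1/p$ at each step, so
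\[
q\sum_l\frac{\ell_{u_l}}{\nu_{u_l}}\le\frac{\ell_{u_r}}{\nu_{u_r}}\le\frac p2\,\ell_{u_r}.
\]
Together with \eqref{eq:len}, these two estimates give
\begin{equation}\label{eq:path}
\sum_{l=1}^rL_{u_l}<\ell_{u_1}/q .
\end{equation}

\emph{Step 5: proof of (b).} Let $\bv\in V_t$. Its component in $\mathbb R^{\mathcal W}$ has the form $\xi\bb+\sum_uz_ug_u\be_u$, where $z_u=0$ except for the first $t$ words. With $z_\bot=-\xi$ we obtain
\begin{equation}\label{eq:diff}
\sqrt{1+\theta^2}\;L_u\,\bar\ba_u^T\bv=z_u-z_{u'}\qquad\text{for all }u\in\mathcal W .
\end{equation}
Let $u^*$ be word number $t+1$, and let column $i$ belong to the group of a later word $u$. The vector $\bv$ vanishes on the new coordinates of this group, so $\ba_i^T\bv=\bar\ba_u^T\bv$. Also $z_u=z_{u^*}=0$.

If $u'$ does not precede $u^*$, then $z_{u'}=0$ and we take $\bc^{i,t}=0$.

Otherwise $u^*$ lies strictly between $u'$ and $u$, so it has prefix $u0$. There is then a path $u_1,\dots,u_r=u^*$ with $u_1=u0^e$ for some $e\ge1$. The word $u_1$ has the same parent as $u$. Summing \eqref{eq:diff} along the path gives $z_{u^*}-z_{u'}=z_u-z_{u'}$, that is,
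\[
\ba_i^T\bv=\sum_{l=1}^r\frac{L_{u_l}}{L_u}\,\bar\ba_{u_l}^T\bv .
\]
The coefficients do not depend on $\bv$, and each $\bar\ba_{u_l}$ is an average of columns in $S_{t+1}$. This defines $\bc^{i,t}\ge0$. By \eqref{eq:len} and \eqref{eq:path}, $\|\bc^{i,t}\|_1<\ell_{u_1}/(q\ell_u)\le\rho$.
\end{proof}

Keeping only the words $1^j$ in Step 1 gives a bidiagonal chain of the kind used in \cite{Nes04}. In the tree, each link of the chain is spread over so many columns that it cannot be recognized until a whole smaller tree has been visited.

\subsection{Consequences for block methods}

\begin{theorem}\label{thm:lower}
Let $\kappa>1$, $0<\rho<1$, and let $T,k\ge1$ be integers. Let $s\le C_0T^{1/\beta_-}$ be as in Theorem \ref{thm:tree}. For each method below there is an instance in $\mathcal C(s,\kappa,\rho)$, with $\bar\bx\ge0$ and $n$ columns, on which the residual after $T$ rounds is at least $\|\bb\|/\sqrt2$:
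\begin{enumerate}
\item[(i)] a $\tau$-threshold method with $\tau\ge\rho$, where $n=s$;
\item[(ii)] a safe method, where $n\le s(T+1)$;
\item[(iii)] a $k$-greedy method, where $n=s(kT+1)$;
\item[(iv)] any randomized block method that inspects at most $k$ indices per round, where $n\le2s(2kT+1)^T$ and the conclusion holds with probability at least $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start from Theorem \ref{thm:tree}. For $\|\bc\|_1\le\rho$, a \emph{decoy} with coefficients $\bc$ is the vector $A_S\bc$, completed to a unit vector by a new coordinate of its own. This is possible because $\|A_S\bc\|\le\|\bc\|_1$. Adding decoys keeps the instance in $\mathcal C(s,\kappa,\rho)$.

In each case we show by induction that the columns inspected in the first $t$ rounds have their projections onto $\range A_S$ in $\range A_{S_t}$. The claim then follows from (a).

(i) Take $A=A_S$. If $\bv\in V_t$, $i\notin S_{t+1}$ and $\max_j\ba_j^T\bv>0$, then (b) gives $\ba_i^T\bv<\rho\max_j\ba_j^T\bv$. So $i$ fails the test in round $t+1$.

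(ii) Add one decoy for each vector $\bc^{i,t}$. Suppose that the first $t$ rounds stay within $S_t$ and that round $t+1$ inspects some $i\in S\setminus S_{t+1}$. Exchange column $i$ with the decoy of $\bc^{i,t}$. By (b), the data received before round $t+1$ do not change. On the new instance the method therefore inspects a decoy, which contradicts safety.

(iii) For each $j\in S$ add $kT$ decoys with coefficients $\rho\be_j$, called copies of $j$. In round $t+1$, the projection of any $\bv\in V$ onto $\range A_S$ lies in $V_t$, and an uninspected copy of $j$ has correlation $\rho\,\ba_j^T\bv$. Let $i\in S\setminus S_{t+1}$ and $\ba_i^T\bv>0$. By (b), some $j\in S_{t+1}$ has $\rho\,\ba_j^T\bv>\ba_i^T\bv$. At least $k$ copies of $j$ are still uninspected. Hence neither $i$ nor a copy of $i$ can be chosen.

(iv) We use layers of geometrically decreasing size, a standard device in lower bounds for parallel search \cite{KUW,BS}. Put $Q=2kT+1$ and add $Q^{T-t}$ decoys for each $\bc^{i,t}$. Give these decoys \emph{rank} $t+1$. Give a column in $S_t\setminus S_{t-1}$ rank $t$, and a column in $S\setminus S_T$ rank $T+1$. A column of rank at most $t\le T$ projects into $\range A_{S_t}$. The \emph{family} of $i\in S$ consists of $\ba_i$ and the decoys of all the $\bc^{i,t}$. Permute each family uniformly and independently, and fix the random bits of the method.

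Before round $t+1$, reveal the positions and identities of all columns of rank at most $t$. By (b), each remaining member of the family of $i$ has the same inner products with $V_t$ as $\ba_i$. Suppose that each round $l\le t$ inspected only columns of rank at most $l$. By induction on $l$, this event and the data received on it are determined by what has been revealed. So are the positions chosen in round $t+1$.

Conditionally on what has been revealed, an unrevealed position holds a uniformly random remaining member of its family. If that family has a member of rank greater than $t+1$, it has $Q^{T-t}$ members of rank $t+1$ and at most $1+Q+\dots+Q^{T-t-1}$ of greater rank. Each inspected position thus has rank greater than $t+1$ with probability at most $1/(Q-1)$. The induction fails with total probability at most $kT/(Q-1)=1/2$. Averaging over the random bits, some fixed permutation gives the required instance.
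\end{proof}

Part (ii) shows that $N(s,\kappa,\rho)>T$ whenever $s\ge C_0T^{1/\beta_-}$. Since $N\ge1$, this is the lower bound of Theorem \ref{thm:main}. In part (i) there are no wrong columns at all: the instance is an NNLS problem with a positive solution, and its whole matrix has condition number at most $\kappa$.

\section{The upper bounds}\label{sec:upper}

The methods of this section are both safe and $\rho$-threshold methods. They allow signed intermediate coefficients, and they are designed to save rounds. We make no claim about their operation counts.

\subsection{Nested thresholds}

By \eqref{eq:erc}, correlations above a level $\lambda$ can be trusted once no correlation exceeds $\lambda/\rho$. Algorithm \ref{alg:nest} removes the correlations that are too large by calling itself at a higher level. Its parameters $0\le\gamma<1$, $\omega>1$ and $\Lambda>1$ satisfy
\begin{equation}\label{eq:par}
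\gamma+(1-\gamma)\,\omega\Lambda=1/\rho .
\end{equation}
The set $P$ of inspected indices is shared by all calls. The input of a call is a level $\lambda>0$ and weights $h_i\in[0,\lambda]$ for the indices currently in $P$.

\begin{algorithm}[ht]
\caption{Nest$(\mathbf h,\lambda)$}\label{alg:nest}
\begin{algorithmic}[1]
\State set $h_i=\lambda$ for $i\notin P$, $\ F(\bx)=\frac12\|\bb-A\bx\|^2+\sum_ih_i|x_i|$, $\ \bv=0$
\Loop
\State let $\bx$ minimize $F$ among the vectors supported in $P$
\State \textbf{if} $\|A^T(\bb-A\bx)\|_\infty\le\omega\lambda$ \textbf{then return} $\bx$
\State choose $j\in\argmax_i|\ba_i^T(\bb-A\bx)|$
\State $\by=\mathrm{Nest}(\mathbf h_P,\Lambda\lambda)$ \Comment{may enlarge $P$}
\State $\bv=\gamma\bv+(1-\gamma)(\bb-A\by)$
\State $P=P\cup\{j\}\cup\{i:|\ba_i^T\bv|>\rho\|A^T\bv\|_\infty\}$ \Comment{one round}
\EndLoop
\end{algorithmic}
\end{algorithm}

Every step can be carried out from the data of a block method, and \eqref{eq:erc} keeps $P$ inside $S$. In line 3 the correlations on $P$ are at most $\lambda$ in modulus. So $j\notin P$ in line 5, and every complete pass enlarges $P$. Also $F(\bx)\le F(0)$ gives $\|\bb-A\bx\|\le\|\bb\|$, so a call with $\omega\lambda\ge\|\bb\|$ returns at once. Hence the algorithm terminates.

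Consider one call, with $K$ complete passes and output $\bx^\star$. Let $P_0$ be the set $P$ on entry, let $P_k$ be the set after pass $k$, and put $Z_k=P_K\setminus P_k$. Define
\[
\Gamma_k=\min_{\operatorname{supp}\bx\subseteq P_k}F(\bx)-F(\bx^\star),\qquad \Delta=\Gamma_0+\Big(1-\frac1\Lambda\Big)\lambda\,\|\bx^\star_{Z_0}\|_1 .
\]
We call $\Delta\ge0$ the \emph{progress} of the call. Let $\Delta_k$ be the progress of the inner call in pass $k$. We use two choices of parameters:
\begin{enumerate}
\item[(A)] $\gamma=0$, for which we put $\sigma=\hat\theta^2$ and $c_0=1$;
\item[(B)] $\gamma=\kappa/(\kappa+1)$ with $\Lambda\ge2$, for which we put $\sigma=\gamma$ and $c_0=2$.
\end{enumerate}

\begin{lemma}\label{lem:decay}
In both cases $\sum_{k=1}^K\sigma^{1-k}\Delta_k\le c_0\Delta$, and $\Gamma_k\le c_0\sigma^k\Delta$ for $0\le k\le K$.
\end{lemma}

The contraction factor in case (A) is that of the proximal gradient method \cite{THG}. Case (B) adapts Nesterov's estimate sequences \cite{Nes13}. We give both arguments in full.

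\begin{proof}
It is enough to find numbers $\Phi_k\ge\Gamma_k$ with
\begin{equation}\label{eq:pot}
\Phi_0\le c_0\Delta,\qquad \Phi_k\le\sigma(\Phi_{k-1}-\Delta_k).
\end{equation}
Fix a pass $k$. Let $\by$ be the output of its inner call, and let $\bw=A^T(\bb-A\by)$. The inner objective is $F(\bx)+(\Lambda-1)\lambda\sum_{i\notin P_{k-1}}|x_i|$. The definition of progress therefore gives
\begin{equation}\label{eq:prog}
F(\by)-F(\bx^\star)=\Gamma_{k-1}-\Delta_k .
\end{equation}
The optimality conditions and the stopping test of the inner call give
\begin{equation}\label{eq:kkt}
|w_i|\le h_i\ \ (i\in P_{k-1}),\qquad w_iy_i\ge h_i|y_i|\ \ (\text{all }i),\qquad \|\bw\|_\infty\le\omega\Lambda\lambda .
\end{equation}
Let $\bv_k$ be the vector $\bv$ after pass $k$, with $\bv_0=0$. We claim that
\begin{equation}\label{eq:inv}
\|A^T\bv_k\|_\infty\le\lambda/\rho,\qquad |\ba_i^T\bv_k|\le\lambda\quad(i\notin P_k).
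\end{equation}
Assume this for $k-1$. If $i\in P_{k-1}$, then $|\ba_i^T\bv_k|\le\gamma\lambda/\rho+(1-\gamma)\lambda\le\lambda/\rho$. If $i\notin P_{k-1}$, then $|\ba_i^T\bv_k|\le\gamma\lambda+(1-\gamma)\omega\Lambda\lambda=\lambda/\rho$ by \eqref{eq:par}. The second inequality in \eqref{eq:inv} now follows from line 8.

From here on we restrict coefficient vectors, and $\bw$, to $P_K$. On this set $\bx^\star$ minimizes $F$. The matrix $G=A_{P_K}^TA_{P_K}$ has its spectrum in $[\mu,L]$, where $\mu=\sigma_{\min}(A_S)^2$ and $L=\kappa^2\mu$.

\emph{Case (A).} Put $\bar L=(L+\mu)/2$, and let $\bz$ minimize
\[
-\bw^T\bz+\frac{\bar L}2\|\bz-\by\|^2+\sum_ih_i|z_i| .
\]
Outside $P_k$ we have $y_i=0$ and, by \eqref{eq:inv}, $|w_i|\le\lambda=h_i$. So $\bz$ is supported in $P_k$. With $\bd=\by-\bz$, the vector $(\bar LI-G)\bd$ is a subgradient of $F$ at $\bz$. Hence for all $\bx$
\[
F(\bx)\ge F(\bz)+\bd^T(\bar LI-G)(\bx-\bz)+\tfrac12(\bx-\bz)^TG(\bx-\bz).
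\]
Taking $\bx=\by$, and then minimizing the right-hand side, we get
\[
F(\by)-F(\bz)\ge\tfrac12\bd^T(2\bar LI-G)\bd,\qquad F(\bz)-F(\bx^\star)\le\tfrac12\bd^T(\bar LI-G)^2G^{-1}\bd .
\]
Every eigenvalue $t$ of $G$ satisfies $(\bar L-t)^2\le\sigma\bar L^2$ and $t(2\bar L-t)\ge(1-\sigma)\bar L^2$. Therefore $(1-\sigma)(F(\bz)-F(\bx^\star))\le\sigma(F(\by)-F(\bz))$, and so
\[
\Gamma_k\le F(\bz)-F(\bx^\star)\le\sigma\big(F(\by)-F(\bx^\star)\big).
\]
By \eqref{eq:prog}, the numbers $\Phi_k=\Gamma_k$ satisfy \eqref{eq:pot}.

\emph{Case (B).} Define
\[
X_k=\|\bx^\star_{Z_k}\|^2,\qquad Y_k=\sum_{i\in Z_k}\big(\lambda|x_i^\star|-x_i^\star\,\ba_i^T\bv_k\big),\qquad \Phi_k=\Gamma_k+\frac\mu2X_k+Y_k .
\]
Each term of $Y_k$ is nonnegative by \eqref{eq:inv}. Strong convexity gives $\frac\mu2X_0\le\Gamma_0$. Since $\Lambda\ge2$, we have $\Phi_0\le2\Gamma_0+\lambda\|\bx^\star_{Z_0}\|_1\le2\Delta$.

Put $D=F(\by)-F(\bx^\star)$ and $B=P_k\setminus P_{k-1}$. Let $d_i=\sign(w_i)\max\{|w_i|-\lambda,0\}$ for $i\in B$, and $d_i=0$ otherwise. Then $\bw^T\bd=\lambda\|\bd\|_1+\|\bd\|^2$, and evaluating $F$ at $\by+\bd/L$ gives
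\begin{equation}\label{eq:step}
\Gamma_k\le D-\frac{\|\bd\|^2}{2L}.
\end{equation}
Next expand the quadratic part of $F(\bx^\star)$ at $\by$. By \eqref{eq:kkt} and $\by_{Z_k}=0$,
\[
-D\ge\sum_i\big(h_i|x_i^\star|-w_ix_i^\star\big)+\frac\mu2X_k .
\]
The terms with $i\in P_{k-1}$ are nonnegative. Those with $i\in B$ sum to at least $-\|\bd\|\,\|\bx_B^\star\|$. Since $(1-\gamma)w_i=\ba_i^T\bv_k-\gamma\,\ba_i^T\bv_{k-1}$, those with $i\in Z_k$ sum to at least $(Y_k-\gamma Y_{k-1})/(1-\gamma)$. Thus
\[
(1-\gamma)D\le(1-\gamma)\Big(\|\bd\|\,\|\bx^\star_B\|-\frac\mu2X_k\Big)-Y_k+\gamma Y_{k-1}.
\]
Write $D=\gamma D+(1-\gamma)D$ in \eqref{eq:step}, insert this bound and maximize over $\|\bd\|$. We obtain
\[
\Gamma_k\le\gamma D+\frac{(1-\gamma)^2L}{2}\|\bx_B^\star\|^2-(1-\gamma)\frac\mu2X_k-Y_k+\gamma Y_{k-1}.
\]
Now $(1-\gamma)^2L=\gamma^2\mu\le\gamma\mu$ and $\|\bx_B^\star\|^2=X_{k-1}-X_k$. Hence $\Phi_k\le\gamma(D+\frac\mu2X_{k-1}+Y_{k-1})$, which is \eqref{eq:pot} by \eqref{eq:prog}.
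\end{proof}

\begin{theorem}\label{thm:upper}
Let $\beta>\alpha_1/(\alpha_1+2)$, or let $W\ge3$ and $\beta>\alpha_2/(\alpha_2+2)$. Starting from any inspected set $P\subseteq S$, a safe method halves the residual in $O(s^\beta)$ rounds. The constant depends only on $\kappa$, $\rho$ and $\beta$.
\end{theorem}

\begin{proof}
We may assume $\beta<1$. Under the first hypothesis use (A), with $\Lambda=1/(\omega\rho)$ and $\omega$ close enough to $1$. Under the second use (B). Then \eqref{eq:par} reads $\omega\Lambda=W$, and we take $\omega=\sqrt2$, so that $\Lambda\ge2$ and $\sqrt{c_0}/\Lambda=2/W$. In both cases
\[
\frac{2\beta}{1-\beta}>\alpha\big(\sqrt\sigma,\ \sqrt{c_0}/\Lambda\big),
\]
which is equivalent to
\[
\eta:=\Big(\frac{c_0}{\Lambda^2}\Big)^\beta\big(1-\sigma^{\beta/(1-\beta)}\big)^{\beta-1}<1 .
\]
We claim that every call, with its inner calls, uses at most $C(\Delta/\lambda^2)^\beta$ rounds.

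If $K\ge1$, the index $j$ of the last pass has correlation greater than $\omega\lambda$ in modulus. Changing that coordinate alone decreases $F$ by more than $(\omega-1)^2\lambda^2/2$. Since $j\in P_K$, Lemma \ref{lem:decay} gives
\[
\tfrac12(\omega-1)^2\lambda^2\le\Gamma_{K-1}\le c_0\sigma^{K-1}\Delta .
\]
The sequence $K\sigma^{\beta(K-1)}$ is bounded, so $K\le C_1(\Delta/\lambda^2)^\beta$ for a constant $C_1$. By Lemma \ref{lem:decay} and H\"older's inequality,
\[
\sum_k\Big(\frac{\Delta_k}{\Lambda^2\lambda^2}\Big)^\beta\le\Big(\frac{c_0\Delta}{\Lambda^2\lambda^2}\Big)^\beta\Big(\sum_{k\ge1}\sigma^{(k-1)\beta/(1-\beta)}\Big)^{1-\beta}=\eta\Big(\frac{\Delta}{\lambda^2}\Big)^\beta .
\]
The claim follows by induction on the finite tree of calls, with $C=C_1/(1-\eta)$.

Let $R>0$ be the current residual. Call Nest with zero weights on $P$ and $\lambda=R/(2\omega\kappa\sqrt s)$. By the stopping test and \eqref{eq:erc}, $\|\bb-A\bx^\star\|\le R/2$. Moreover
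\[
\Delta\le\Gamma_0+\lambda\|\bx^\star_{Z_0}\|_1=\tfrac12R^2-\tfrac12\|\bb-A\bx^\star\|^2\le\tfrac12R^2 .
\]
So the call uses at most $C(2\omega^2\kappa^2s)^\beta$ rounds.
\end{proof}

\subsection{The cap at one third}

It remains to justify the term $1/3$ in $\beta_+$. This exponent is familiar from width reduction \cite{CKMST} and from acceleration with a ball oracle \cite{Carmon}, which uses H\"older's inequality in a similar way. We include a direct argument for completeness.

\begin{proposition}\label{prop:third}
Starting from any inspected set $P_0\subseteq S$, a safe method halves the residual in at most $\lceil(4\kappa^2s/(1-\rho)^2)^{1/3}\rceil$ rounds.
\end{proposition}
\begin{proof}
Let $\br_t\neq0$ be the least squares residual on $P_t$. Put $M_t=\|A^T\br_t\|_\infty$, $\bv_{-1}=0$ and $\bv_t=\bv_{t-1}+(1-\rho)\br_t/M_t$. Obtain $P_{t+1}$ by adding an index that attains $M_t$ and all $i$ with $|\ba_i^T\bv_t|>\rho\|A^T\bv_t\|_\infty$.

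By induction $\|A^T\bv_t\|_\infty\le1$: the entries on $P_t$ do not change, and the others are at most $\rho+(1-\rho)$. Also $M_t^2\le\|\br_t\|^2-\|\br_{t+1}\|^2$. Suppose that $\|\br_T\|>\|\br_0\|/2$. Since $\br_t^T\br_T=\|\br_T\|^2$ for $t\le T$, we get from \eqref{eq:erc}
\[
(1-\rho)\|\br_T\|\sum_{t<T}M_t^{-1}\le\|\bv_{T-1}\|\le\kappa\sqrt s .
\]
H\"older's inequality gives $T^3\le\big(\sum_{t<T}M_t^{-1}\big)^2\sum_{t<T}M_t^2<4\kappa^2s/(1-\rho)^2$.
\end{proof}

Theorem \ref{thm:upper} and Proposition \ref{prop:third} prove the upper bound of Theorem \ref{thm:main}. They also give exact recovery. While $P\ne S$, the residual is at least $\sigma_{\min}(A_S)\min_{i\in S}|\bar x_i|$. Hence, for $\beta>\beta_+$, repeated halving finds $S$ and $\bar\bx$ in
\[
O\Big(s^\beta\log\frac{2\kappa\|\bar\bx\|}{\min_{i\in S}|\bar x_i|}\Big)
\]
rounds.

\section{Comparison of the exponents}\label{sec:compare}

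\begin{proof}[Proof of the last assertion of Theorem \ref{thm:main}]
The bounds already proved imply $\beta_-\le\beta_+$. Let $(\theta,\rho)$ tend to a boundary point $(\theta_0,\rho_0)\neq(0,1)$, and fix $0<\epsilon<1$.

\emph{Case 1: $\rho_0=1$.} Then $\theta_0>0$, so $\alpha\to\infty$. Hence $\beta_-\to1/3$, while $\beta_+\le1/3$.

\emph{Case 2: $\rho_0<1$ and $\theta_0<1$.} One of $\theta_0,\rho_0$ is zero, so $\alpha\to0$ and $\beta_-\sim\alpha/2$. We show that eventually
\begin{equation}\label{eq:cmp}
\hat\theta^{(1+\epsilon)\alpha}+\rho^{(1+\epsilon)\alpha}\le1 .
\end{equation}
If $\theta_0=0$, this holds because $\hat\theta^{1+\epsilon}\le(2\theta)^{1+\epsilon}\le\theta$ eventually. If $\theta_0>0$, then $\rho^{(1+\epsilon)\alpha}=(1-\theta^\alpha)^{1+\epsilon}=O(\alpha^{1+\epsilon})$, whereas $1-\hat\theta^{(1+\epsilon)\alpha}$ is of order $\alpha$. By \eqref{eq:cmp}, $\beta_+\le\alpha_1/2\le(1+\epsilon)\alpha/2$.

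\emph{Case 3: $\rho_0<1$ and $\theta_0=1$.} Now $\kappa\to\infty$ and $2/W=O(\rho/\kappa)$, so eventually $W\ge3$. Put $a=\alpha/(1+\alpha)$. For large $\kappa$ we have $\rho^\alpha=1-\theta^\alpha\le\alpha\ln(1/\theta)\le3\alpha/\kappa$. Hence
\[
\Big(\frac\rho\kappa\Big)^{a}\le\frac{(3\alpha)^{1/(1+\alpha)}}{\kappa}=O\Big(\frac a\kappa\Big).
\]
Indeed, $(3\alpha)^{1/(1+\alpha)}/a$ is continuous in $\alpha$ and has limits $3$ and $1$ at $0$ and $\infty$. It follows that
\[
\Big(\frac2W\Big)^{(1+\epsilon)a}=o\Big(\frac a\kappa\Big),\qquad\text{while}\qquad 1-\Big(\frac{\kappa}{\kappa+1}\Big)^{(1+\epsilon)a/2}\sim\frac{(1+\epsilon)a}{2\kappa}.
\]
So eventually $\alpha_2\le(1+\epsilon)a$, and
\[
\frac1{\beta_+}\ge1+\frac2{\alpha_2}\ge\frac{3+2/\alpha}{1+\epsilon}=\frac{1}{(1+\epsilon)\beta_-}.
\]
Since $\epsilon$ is arbitrary, $\beta_+/\beta_-\to1$ in all cases.
\end{proof}

Table \ref{tab:asym} lists the resulting asymptotics. For the first two lines, note that if $x$ is fixed and $y\to0$, then $\alpha=\alpha(x,y)$ satisfies $y^\alpha\sim\alpha\ln(1/x)$. This gives $\alpha\sim\ln\ln(1/y)/\ln(1/y)$. In the third line $\alpha\to c$, and in the fourth $\alpha\to\infty$.

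\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{ll}
\hline
Regime & $\beta_-$ and $\beta_+$ are both asymptotic to\\
\hline
$\kappa$ fixed, $\rho\to0$ & $\dfrac{\ln\ln(1/\rho)}{2\ln(1/\rho)}$\\
$\rho$ fixed, $\kappa\to1$ & $\dfrac{\ln\ln(1/(\kappa-1))}{2\ln(1/(\kappa-1))}$\\
$\kappa=\rho^{-c}$ with $c>0$ fixed, $\rho\to0$ & $\dfrac{c}{3c+2}$\\
$\rho$ fixed and $\kappa\to\infty$, or $\kappa$ fixed and $\rho\to1$ & $\dfrac13$\\[4pt]
\hline
\end{tabular}
\caption{The exponent of $s$ in the number of rounds. The limit $s\to\infty$ is taken first.}
\label{tab:asym}
\end{table}

The experiments of \cite{DDM} use the threshold $\tau_1=0.6$, and their original test matrices have condition numbers below $100$. For $\rho=0.6$, the interval $[\beta_-,\beta_+]$ lies within $[0.14,0.23]$ at $\kappa=1.1$, within $[0.22,1/3]$ at $\kappa=4$, and within $[0.29,1/3]$ at $\kappa=100$.

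\section{Conclusions}\label{sec:concl}

We have bounded the worst case benefit of block column selection under the ERC. LHDM can need a linear number of outer iterations at condition number $6/\tau_1$. Other methods based on its threshold test need only $O(s^\beta)$ rounds per halving, for every $\beta>\beta_+$. No threshold method with $\tau\ge\rho$, and no safe method, can go below order $s^{\beta_-}$, whatever its block size, its filters and its coefficient updates. For these methods a polylogarithmic number of rounds is therefore impossible for every fixed $\kappa>1$ and $\rho>0$.

Two questions remain. First, we have not determined the exponent for fixed $\kappa$ and $\rho$, nor its behaviour when both tend to $1$. Second, our bound for unrestricted randomized methods uses exponentially many columns. It does not exclude that sampling methods such as that of \cite{QS}, which inspect many wrong columns, need fewer rounds when $n$ is polynomial in $s$.

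\end{document}
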